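\documentclass[twocolumn]{article}
\usepackage{amsmath}
\title{An explicit proof of the smooth Afriat--Varian theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{rK}{Remark}

\def\RR{\mathbf{R}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\P{\mathcal{P}}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the smooth Afriat--Varian theorem of Shananin
and Tarasov, in which the utility function is defined by one explicit
inequality.
\end{abstract}

\section{Introduction}

The question whether demand can be explained by maximization of a
utility function goes back to Antonelli, Pareto and Slutsky (see
\cite{Pref}). For a finite list of prices and purchases it was answered
by S.~Afriat \cite{Afriat} and H.~Varian \cite{Varian}. In the
homogeneous case, which is the one needed for economic indices, the
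answer is the strong homogeneous axiom of revealed preference, and the
utility function is a minimum of finitely many linear functions. In
general neither this index of goods nor the dual index of prices is
smooth. A.~Shananin and S.~Tarasov \cite{ST} showed that smoothness of
both indices corresponds to strict inequalities in the axiom. Their
proof intersects a polyhedral level set with large balls, takes the
Minkowski sum with the orthant, and convolves a concave substitute for
the indicator of this set with a cap function. A level set of the
convolution is then fitted to the data, and the higher smoothness of
the price index is deduced from the Weingarten map of its boundary.

{\em In this note we replace these operations by a single formula for
the level set.} Agreement with the data can be read off the formula,
and each index is smooth by one application of the implicit function
theorem. The only other tool is the Kuhn--Tucker theorem. The same
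formula serves all orders of smoothness, including $C^\infty$, and it
allows zero prices and zero purchases without separate cases. The
statement printed in \cite{ST} needs some amendments to be true: in
particular, smoothness must refer to the open orthant, and the
necessity of strict inequalities fails for degenerate data. The closing
remarks give the counterexamples.

For utility functions that need not be homogeneous, smooth
rationalization is treated in \cite{CR,MR} and smooth demand in
\cite{LW}; see also the survey \cite{DLQ}.

\section{Notation}

We write $pq$ for the scalar product, $e_i$ for the coordinate vectors,
and $x>0$ if all coordinates of $x$ are positive. A function of one
variable acts on vectors coordinatewise:
$g(q)=(g(q_1),\dots,g(q_n))$. The partial derivatives and the Hessian
of $F$ are $F_i$ and $F''$.

Let $\F$ be the class of concave functions $\RR^n_+\to\RR_+$ that are
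positively homogeneous of degree one and not identically zero. Such
functions are superadditive, hence nondecreasing, hence positive on the
open orthant.

We use the {\em Kuhn--Tucker theorem} \cite[\S28]{Rock} in the
following form. Let $\Phi\in C^1(\RR^n)$ be convex and negative at some
point $x>0$. A point $q$ of the set $\{q\ge0\mid\Phi(q)\le0\}$
minimizes $pq$ on this set iff there is $\mu\ge0$ such that
$\mu\Phi(q)=0$ and, for every $i$,
\begin{equation}\label{KT}
p_i+\mu\Phi_i(q)\ge0,\ \text{with equality if } q_i>0.
\end{equation}

\section{Afriat--Varian theorem}

A {\em market statistics} $S$ is a list of prices $p^t\in\RR^n_+$ and
purchases $q^t\in\RR^n_+$, $t=1,\dots,T$, with expenditures $p^tq^t>0$
(for zero expenditures see Remark~\ref{zero}). A function $\Q\in\F$
{\em rationalizes} $S$ if each $q^t$ maximizes $\Q$ on the budget set
$\{q\ge0\mid p^tq\le p^tq^t\}$.

By the ordinary Afriat--Varian theorem, such a function exists iff the
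inequalities $\lambda_t\,p^tq^t\le\lambda_\tau\,p^\tau q^t$ have a
positive solution, and then $\min_t\lambda_t\,p^tq$ is one. We shall
not use this fact.

\begin{definition}
The {\em characteristic set} of $\Q\in\F$ is
$\{q\ge0\mid\Q(q)\ge1\}$. The {\em gauge transform} of $\Q$, or the
dual index of prices, is
$$\P(p)=\inf_{\Q(q)>0}\frac{pq}{\Q(q)},\qquad p\ge0.$$
For $1\le k\le\infty$ the class $\F_k$ consists of those $\Q\in\F$ for
which both $\Q$ and $\P$ are $C^k$ on the open orthant.
\end{definition}

\begin{definition}
The statistics is {\em nondegenerate} if for every ordered pair
$t\ne\tau$ either $q^t>0$ and $p^t,p^\tau$ are not proportional, or
$p^\tau>0$ and $q^t,q^\tau$ are not proportional.
\end{definition}

For positive data this says only that no observation is a rescaled copy
of another.

\begin{theorem}[Smooth Afriat--Varian theorem]
Let $1\le k\le\infty$. For every market statistics $S$, statements 2, 3
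and 5 below are equivalent and imply 1 and 4. If $S$ is nondegenerate,
all five are equivalent.
\begin{enumerate}
\item Some $\Q\in\F_k$ rationalizes $S$.

\item For all distinct $t(1),\dots,t(m)$, $m\ge2$, with $t(m+1)=t(1)$,
$$\prod_{j=1}^m p^{t(j)}q^{t(j+1)}>\prod_{j=1}^m p^{t(j)}q^{t(j)}.$$

\item There are $\lambda_t>0$ such that
$$\lambda_t\,p^tq^t<\lambda_\tau\,p^\tau q^t\qquad(t\ne\tau).$$

\item There is $\P\in\F_k$ such that each $p^t$ maximizes $\P$ on
$\{p\ge0\mid pq^t\le p^tq^t\}$.

\item There are $\mu_t>0$ such that
$$\mu_t\,p^tq^t<\mu_\tau\,p^tq^\tau\qquad(t\ne\tau).$$
\end{enumerate}
\end{theorem}

{\bf Proof.} Exchanging prices and purchases turns 1 into 4 and 3 into
5. It preserves nondegeneracy and statement 2 (reverse the cycle). So
only 1, 2 and 3 have to be considered. None of them is affected if the
vectors $p^t$, $q^t$ are multiplied by positive numbers.

\smallskip
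{\bf 2 $\Leftrightarrow$ 3.} Multiplying the inequalities of 3 along a
cycle gives 2. Conversely, assume 2. The case $m=2$ shows that all
$p^\tau q^t$ are positive. Give the arc $\tau\to t$, $\tau\ne t$, the
weight $w_{\tau t}=\gamma\,p^tq^t/p^\tau q^t$, with $\gamma>1$ so close
to $1$ that the product of the weights along every simple cycle is
still less than $1$. Let $\lambda_\tau$ be the largest product along a
walk starting at $\tau$, the empty walk included. It exists because
deleting a cycle increases the product. Then
$\lambda_\tau\ge w_{\tau t}\lambda_t$, which gives 3.

\smallskip
{\bf 1 $\Rightarrow$ 3} (for nondegenerate $S$). Each budget set
contains positive vectors, so $\Q(q^t)>0$. Rescale the data so that
$\Q(q^t)=p^tq^t=1$. By homogeneity $\Q(q)\le p^tq$ for all $q\ge0$.
Hence $\P(p^t)=1$ and $p^\tau q^t\ge1$. Suppose that $p^\tau q^t=1$ for
some $t\ne\tau$. The nonnegative functions $p^tq-\Q(q)$ and
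$p^\tau q-\Q(q)$ both vanish at $q^t$, so $q^t>0$ implies
$p^t=\nabla\Q(q^t)=p^\tau$. The nonnegative functions $pq^t-\P(p)$ and
$pq^\tau-\P(p)$ both vanish at $p^\tau$, so $p^\tau>0$ implies
$q^t=\nabla\P(p^\tau)=q^\tau$. This contradicts nondegeneracy. Thus 3
holds with all $\lambda_t=1$.

\smallskip
{\bf 3 $\Rightarrow$ 1.} Replace $p^t$ by $\lambda_tp^t$ and rescale
the $q^t$ to get
\begin{equation}\label{norm}
p^tq^t=1<p^tq^\tau\qquad(t\ne\tau).
\end{equation}
We bend the facets of the polyhedron
$\{q\ge0\mid p^tq\ge1\text{ for all }t\}$ by a concave change of scale
$g$ on the coordinate axes, and round its edges by a convex function
$\theta$.

\smallskip
{\em The formula.} Put $\theta(s)=se^{-1/s}$ for $s>0$ and
$\theta(s)=0$ for $s\le0$. This function is convex and $C^\infty$, has
$\theta'(s)>0$ for $s>0$, and maps $[0,\infty)$ onto itself. For
$\varepsilon>0$ define $g\in C^1(\RR)$ by $g(x)=x$ for $x\le0$ and
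\begin{equation}\label{g}
g'(\theta(s))=\frac1{1+\varepsilon s}\qquad(s\ge0).
\end{equation}
Then $g$ is increasing, concave, and $C^\infty$ on $(0,\infty)$.
Consider the affine functions
$$\ell_t(z)=\sum_{i=1}^n p^t_i\,\frac{z_i-g(q^t_i)}{g'(q^t_i)}.$$
We have $\ell_t(g(q^t))=0$ and, by concavity of $g$,
\begin{equation}\label{tangent}
\ell_t(g(q))\le p^tq-1.
\end{equation}
As $\varepsilon\to0$, $g'\to1$ uniformly on bounded sets, so the left
side of (\ref{tangent}) tends to the right side. By (\ref{norm}) we can
therefore fix $\varepsilon,\delta>0$ such that
$\ell_t(g(q^\tau))\ge\delta$ for all $t\ne\tau$. Set
\begin{equation}\label{formula}
\boxed{\begin{aligned}
F(z)&=\sum_{t=1}^T\theta\bigl(\delta-\ell_t(z)\bigr)-\theta(\delta),\\
\chi&=\{q\ge0\mid F(g(q))\le0\}.
\end{aligned}}
\end{equation}
The function $F$ is $C^\infty$, convex and nonincreasing in each
variable. Hence $\Phi=F\circ g$ is $C^1$, convex and nonincreasing, and
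$\chi$ is a closed convex set with $\chi+\RR^n_+=\chi$. Let $\Q(q)$ be
the supremum of all $\lambda>0$ with $q/\lambda\in\chi$, or $0$ if
there are none.

\smallskip
{\em $\Q$ rationalizes $S$.} At $z=g(q^t)$ the $t$-th term of the sum
in (\ref{formula}) is $\theta(\delta)$ and the others vanish, so
$q^t\in\chi$. For any $q\in\chi$ every term is at most
$\theta(\delta)$, so $\ell_t(g(q))\ge0$, and $p^tq\ge1$ by
(\ref{tangent}). Therefore $0\notin\chi$ and
\begin{equation}\label{fit}
\Q(q)\le p^tq,\qquad \Q(q^t)=1=p^tq^t.
\end{equation}
Thus $q^t$ maximizes $\Q$ on its budget set. Clearly $\Q$ is
homogeneous and nondecreasing, with characteristic set $\chi$. The
inequality $\Q(q+q')\ge\Q(q)+\Q(q')$ follows from convexity of $\chi$
if both summands are positive, and from monotonicity otherwise. So
$\Q\in\F$.

\smallskip
{\em $\Q$ is smooth.} Let $q>0$. A multiple of $q$ dominates $q^1$, so
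$\Q(q)>0$, and $x=\frac{q}{\Q(q)}$ satisfies $\Phi(x)=0$. At $z=g(x)$
some term of the sum in (\ref{formula}) is then positive. In that term
$\theta'>0$, whence $x\nabla\Phi(x)<0$. Thus $\lambda=\Q(q)$ is a
simple root, and so the only root, of the monotone function
$\lambda\mapsto\Phi(q/\lambda)$. By the implicit function theorem $\Q$
is $C^\infty$ for $q>0$.

\smallskip
{\em $\P$ is smooth.} Let $p>0$. Then $\P(p)=\min_{q\in\chi}pq$, and
the minimum is attained. The Kuhn--Tucker theorem applies because
$\Phi<0$ at $q^1+(1,\dots,1)$. Since $0\notin\chi$, equality holds in
(\ref{KT}) for some $i$, so $\mu>0$ and $\Phi(q)=0$. Define
$s_i\in\RR$ by $p_i(1+\varepsilon s_i)=-\mu F_i(g(q))$. Then (\ref{KT})
reads
$$(1+\varepsilon s_i)\,g'(q_i)\le1,\ \text{with equality if }q_i>0.$$
For $q_i=0$ this means $s_i\le0$, and for $q_i>0$ it means
$q_i=\theta(s_i)$ by (\ref{g}). In both cases it says exactly that
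$q_i=\theta(s_i)$. Hence, with $h=g\circ\theta$, the minimizers are the
points $q=\theta(s)$ for which $s\in\RR^n$ and some $\mu>0$ solve
\begin{equation}\label{system}
\begin{aligned}
p_i(1+\varepsilon s_i)+\mu F_i(h(s))&=0\quad(1\le i\le n),\\
F(h(s))&=0.
\end{aligned}
\end{equation}
This system is $C^\infty$, since $h(s)=0$ for $s\le0$ and
$h'(s)=\theta'(s)/(1+\varepsilon s)$ for $s>-1/\varepsilon$.

Let $(u,\nu)$ lie in the kernel of its Jacobian with respect to
$(s,\mu)$ at a solution, and put $v_i=h'(s_i)u_i$. Then
$$\varepsilon p_iu_i+\mu(F''v)_i+\nu F_i=0,\qquad\sum_iF_iv_i=0.$$
Multiplying the $i$-th equation by $v_i$ and summing, we get
$$\varepsilon\sum_ip_i\,h'(s_i)\,u_i^2+\mu\,vF''v=0.$$
All terms are nonnegative, so $v=0$ and
$\varepsilon p_iu_i+\nu F_i=0$ for all $i$. As $q\ne0$, some $s_j$ is
positive. For this index $h'(s_j)>0$, so $u_j=0$, while $F_j\ne0$ by
(\ref{system}). Hence $\nu=0$ and $u=0$.

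The Jacobian is thus invertible, and (\ref{system}) has a local
$C^\infty$ solution $s(p)$, $\mu(p)>0$. So $\P(p)=p\,\theta(s(p))$ is
$C^\infty$ for $p>0$. We have shown that
$\Q\in\F_\infty\subseteq\F_k$, and the theorem is proved.

\medskip
The following remarks are not used in the proof. They account for the
differences between our wording of the theorem and that of \cite{ST}.

\begin{rK}\upshape
The restrictions $t\ne\tau$ and $m\ge2$ are tacit in \cite{ST}; without
them the strict inequalities never hold. Statement 4 is printed there
with $\F$ in place of $\F_k$. In that form it is satisfied by
$\min(p_1,p_2)$ for $p^1=p^2=(1,1)$, $q^1=(1,2)$, $q^2=(2,1)$, although
2 fails.

Nondegeneracy is not stated in \cite{ST}, but the implication
1 $\Rightarrow$ 3 is false without such a hypothesis. Repeating an
observation destroys 3 and does not affect 1. If zeros are allowed, it
is not enough to exclude proportional vectors: the function
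$\Q(q)=q_1$, with $\P(p)=p_1$, rationalizes
\begin{align*}
p^1&=(1,1,0),& q^1&=(1,0,1),\\
p^2&=(1,2,0),& q^2&=(1,0,2),
\end{align*}
and here all four products $p^\tau q^t$ equal $1$.
\end{rK}

\begin{rK}\upshape
The indices constructed above are continuous on the closed orthant.
Indeed, their upper level sets are closed, and a nondecreasing
homogeneous function on $\RR^n_+$ is lower semicontinuous.

However, the notation $C^k(\RR^n_+)$ of \cite{ST} cannot be taken to
include the boundary. A homogeneous function differentiable at the
origin is linear, and the gauge transform of $aq$ is
$\min_{a_j>0}p_j/a_j$. So only the functions $\Q(q)=cq_j$ would remain.
For $n\ge2$ they do not rationalize even the single observation
$p^1=q^1=(1,\dots,1)$.

Removing the origin does not help. Let $n\ge3$ and let $\Q$, $\P$ be
$C^1$ on $\RR^n_+\setminus\{0\}$. Being continuous, each is the gauge
transform of the other. Since $\Q(e_1)\P(e_2)=0$, we may assume by
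symmetry that $\Q(e_1)=0$. With $a=\nabla\Q(e_1)$ we have $a_1=0$ and
$aq=\sup_{M\ge0}\Q(q+Me_1)$. Hence $\P(p)=\min_{a_j>0}p_j/a_j$ on the
face $p_1=0$. Smoothness forces $a=ce_j$, so $\Q(q)\le cq_j$ everywhere
and $\P(p)=p_j/c$ on that face. For $m\ne1,j$ we get $\P(e_m)=0$. By
the same argument $\nabla\P(e_m)$ has only one nonzero coordinate, so
it equals $e_j/c$ and $\P(p)\le p_j/c$ everywhere. By duality
$\Q(q)\ge cq_j$, and again $\Q(q)=cq_j$.
\end{rK}

\begin{rK}\label{zero}\upshape
Each of 2, 3, 5 still implies 1 (and, by symmetry, 4) if $p^tq^t=0$ for
some nonzero $p^t$, $q^t$. Replace each such $q^t$ by $q^t+\eta p^t$,
with $\eta>0$ so small that the strict inequalities persist. By
(\ref{fit}) the resulting $\Q$ vanishes on the original budget set
$\{q\ge0\mid p^tq=0\}$, so it rationalizes the original observation
too.
\end{rK}

\section*{Acknowledgements}

The theorem and the plan of smoothing the characteristic set are due to
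Shananin and Tarasov \cite{ST}, and the proof of 1 $\Rightarrow$ 3
expands their gradient argument. The walk argument for
2 $\Rightarrow$ 3 is the usual one (cf.\ \cite{Varian}). Matzkin and
Richter \cite{MR} used the slack in strict Afriat inequalities to make
the linear pieces strictly concave. Rounding a polyhedron by a sum of
flat convex functions, and then applying the implicit function theorem
to its gauge, is a standard device in the theory of smooth norms (see
\cite{DFH,DHR}). The substitution $q=\theta(s)$ is a smooth analogue of
the one in Robinson's normal map \cite{Rob}, and the Jacobian
computation adapts the classical bordered Hessian argument of demand
theory.

\end{document}
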